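# Contraction at a Price: Lower Bounds for Diffusion Samplers in the Block-Max Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a better network or a better schedule make a diffusion sampler contract patch by patch?

Dooms (2026) describes the DDIM chain as a partitioned iterated function system and proposes to enforce contraction in the block-max norm during training. We prove lower bounds on the Lipschitz constant in this norm that hold for **every** map from Gaussian noise to images.

The basic tool is a converse to the collage theorem. The optimal denoising error, integrated over the square root of the SNR, is at most twice the total influence of the noise coordinates on the image. Hierarchical winner-take-all routing matches this bound up to constants and a variance term. We deduce that some Gaussian data on $n$ pixels, for which every exact DDIM step is a Euclidean contraction, force a block-max constant of order $\sqrt n$. This is the largest possible gap.

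We then prove a linearisation theorem: for Gaussian data with bounded covariance and fixed accuracy per pixel, nonlinear samplers improve on linear ones at most quasi-polynomially. As a consequence, an explicit Gaussian of condition number $3$ forces the constant $\exp(c\sqrt{\log n})$.

## 1. Introduction

Dooms (2026) gives two sufficient conditions for a DDIM step to be a contraction. Condition (EC) concerns the Euclidean norm. Condition (PC) concerns the block-max norm and carries the analogy with fractal image coding. Her measurements show that a trained model violates (PC) over much of the chain. This leaves open whether a different schedule, architecture or regulariser could remove the violation.

For the Euclidean norm there is a general positive answer. Every law that is more log-concave than the standard Gaussian is the image of that Gaussian under a $1$-Lipschitz map (Caffarelli, 2000). Diffusions provide such maps (Kim and Milman, 2012; Mikulincer and Shenfeld, 2024). We show that nothing similar holds in the block-max norm, whichever map is used.

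The closest lower bounds we know are of two kinds. The first needs a bottleneck in the target, such as separated modes (Salmona et al., 2022) or a good code (Lovett and Viola, 2012; Beck et al., 2012). A Gaussian has no bottleneck. The second approximates each output by a function of few inputs (Friedgut, 1998; Austin, 2016). There the number of inputs is exponential in the Lipschitz constant, so the method stops at constants logarithmic in $n$.

We obtain three results that pass these limits.

- **A converse to the collage theorem (Section 3).** We bound the coupling of any sampler from below by the area under the denoising error curve of its output. For data sets whose differences are spread over the image, this determines the least mean coupling of an exact sampler up to constants.

- **Flat data (Section 4).** There is a Gaussian law satisfying (EC) at every step such that every sampler, with max-norm Lipschitz constant $K$ and Wasserstein error $\mathcal W_2$, obeys
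$$(1+K)(1+\mathcal W_2)\ge c\sqrt n .$$
The factor $\sqrt n$ lost in passing from Caffarelli's theorem to the max norm is therefore necessary.

- **Well-conditioned data (Section 5).** After a weak observation of the output, the covariance of any sampler is close to a matrix with absolute row sums $K^{O(\log K)}$. This gives the linearisation theorem and a lower bound larger than every power of $\log n$, even at constant error per pixel.

## 2. Background

Throughout, $c,C>0$ are absolute constants and $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms, $\varphi$ for the standard normal density, and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. Row and column sums of a matrix are sums of absolute values.

### 2.1 Samplers and Their Coupling

A *sampler* is a measurable map $\Phi:\mathbb R^N\to\mathbb R^n$ applied to a seed $z\sim\mathcal N(0,I_N)$. The seed dimension $N$ is arbitrary. The *error per pixel* for a target $\mu$ is
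$$\operatorname{err}(\Phi,\mu):=n^{-1/2}\,\mathcal W_2(\operatorname{Law}\Phi(z),\mu).$$

Let $K(\Phi)$ be the Lipschitz constant of $\Phi$ from $\ell_\infty$ to $\ell_\infty$. For Lipschitz $\Phi$ it is the essential supremum of the row sums of $\nabla\Phi$, so
$$\|\nabla\Phi\|_F^2\le K(\Phi)^2n.\tag{1}$$

The block-max norm $\|x\|_{\infty,M}$ is the largest Euclidean norm of one of the $M$ patches of $x$. If patches have at most $n_0$ pixels, then $\|x\|_\infty\le\|x\|_{\infty,M}\le\sqrt{n_0}\,\|x\|_\infty$. Dooms bounds the block-max operator norm of the Jacobian of step $t$ by $\kappa_t^{\rm pc}=\kappa_t^{\rm diag}+\delta_t^{\rm cross}$, and (PC) is the condition $\kappa_t^{\rm pc}<1$. Whether or not (PC) holds, the chain satisfies
$$K(\Phi)\le\sqrt{n_0}\;s^{\rm loc},\qquad s^{\rm loc}:=\prod_t\kappa_t^{\rm pc}.\tag{2}$$
Lower bounds on $K$ are thus lower bounds on $s^{\rm loc}$.

We also use an averaged quantity that allows jumps. It is a vector-valued form of the geometric influences of Keller et al. (2012).

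**Definition 1 (Mean Coupling).** For a curve $\gamma:\mathbb R\to\mathbb R^n$, let $\ell_p(\gamma)$ be the integral of $\varphi$ against the variation measure of $\gamma$ in the $\ell_p$ norm. It is infinite if $\gamma$ is not locally of bounded variation. Set
$$\mathcal V_p(\Phi):=\sum_{l=1}^N\mathbb E\,\ell_p\bigl(u\mapsto\Phi(z_1,\dots,z_{l-1},u,z_{l+1},\dots,z_N)\bigr).$$
The *mean coupling* is $\bar K(\Phi):=\mathcal V_1(\Phi)/n$.

For Lipschitz $\Phi$ we have $\mathcal V_p(\Phi)=\sum_l\mathbb E\|\partial_l\Phi\|_p$, and hence $\bar K\le K$.

**Proposition 2 (Small Gaussians Satisfy (EC)).** For data $\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$, the exact score satisfies (EC) at every step of every strictly decreasing schedule.

*Proof.* We use the notation of Dooms (2026). The Jacobian of the noise predictor is $\sqrt{v_t}(\bar\alpha_t\Sigma+v_tI)^{-1}$, with spectrum in $[\sqrt{v_t},1/\sqrt{v_t}]$. Let $\nu_t$ be the midpoint of this interval and $\delta_t$ its half-length. Her condition (C1) becomes $\sqrt{v_t}>L_t^*$, which is equivalent to the true inequality $\sqrt{\bar\alpha_{t-1}\bar\alpha_t}+\sqrt{v_{t-1}v_t}<1$. Condition (C2) follows from $|b_t|\le\sqrt{v_t\bar\alpha_{t-1}/\bar\alpha_t}$. ∎

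### 2.2 Denoising Error and Information

Let $X$ have a finite second moment and let $Y=\beta X+G$, with $G$ an independent standard Gaussian. Thus $\beta^2$ is the SNR. Put
$$e_X(\beta):=\mathbb E\,|X-\mathbb E[X\mid Y]|^2,\qquad I_X(\beta):=I(X;Y).$$
In the terminology of Dooms, $e_X$ is the smallest possible collage error.

**Definition 3 (Collage Area).** $\mathcal A(X):=\int_0^\infty e_X(\beta)\,d\beta$.

The function $e_X$ is non-increasing, and $I_X(\beta)=\int_0^\beta u\,e_X(u)\,du$ (Guo et al., 2005). It follows that
$$\tfrac12\beta^2e_X(\beta)\le I_X(\beta)\le\tfrac12\beta^2\operatorname{Var}X,\tag{3}$$
$$\mathcal A(X)=\int_0^\infty \frac{I_X(\beta)}{\beta^2}\,d\beta,\qquad I_X(\beta)\le\beta\,\mathcal A(X).\tag{4}$$

## 3. A Converse to the Collage Theorem

### 3.1 The Lower Bound

We begin with a single noise coordinate. The second half of the next proof compares an integrated estimation error with a Gaussian width. That idea comes from information-theoretic treatments of majorising measures (Liu, 2025; Zadik, 2026).

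**Lemma 4 (Curves).** Let $\xi\sim\mathcal N(0,1)$ and let $X=\gamma(\xi)$ be square integrable. Then $\mathcal A(X)\le2\ell_2(\gamma)$.

*Proof.* Assume $\ell_2(\gamma)<\infty$ and take $\gamma$ right-continuous. Then
$$\gamma(\xi)=\gamma(0)+\int\chi_u\,v(u)\,|d\gamma|(u),\qquad |v(u)|=1,$$
where $\chi_u=\mathbf 1_{\xi\ge u}$ for $u>0$ and $\chi_u=-\mathbf 1_{\xi<u}$ for $u\le0$.

The integral of a standard normal variable over an event of probability $\mathbb P(\xi>|u|)$ is at most $\varphi(u)$. Hence $\mathbb E\langle X,G\rangle\le\ell_2(\gamma)$ for every coupling of $X$ with a standard Gaussian $G$. By Kantorovich duality (Villani, 2003, Theorem 2.9), there are a closed convex function $\psi$ and its conjugate $\psi^*$, with $\psi(X)$ and $\psi^*(G)$ integrable, such that
$$\mathbb E\psi(X)+\mathbb E\psi^*(G)\le\ell_2(\gamma).$$

Now take $X$ and $G$ independent, and set
$$f(\beta):=\max_w\Bigl\{\langle G,w\rangle-\psi(w)-\tfrac\beta2|w-X|^2\Bigr\}.$$
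The maximiser $w_\beta$ is unique and depends on $(X,G)$ only through $\beta X+G$. So $e_X(\beta)\le\mathbb E|w_\beta-X|^2$.

The function $f$ is convex, and $f'(\beta)=-\frac12|w_\beta-X|^2$ almost everywhere. It lies between $\langle G,X\rangle-\psi(X)$ and $\psi^*(G)$. Therefore
$$\tfrac12\int_0^\infty|w_\beta-X|^2\,d\beta\le\psi^*(G)+\psi(X)-\langle G,X\rangle .$$
Taking expectations finishes the proof. ∎

**Theorem 5 (Converse Collage Theorem).**

(a) Every square-integrable sampler satisfies $\mathcal A(\Phi(z))\le2\,\mathcal V_2(\Phi)$.

(b) Let $\Phi$ be Lipschitz, with $|\partial_l\Phi|\le g_l+h_l$ for non-negative functions $g_l,h_l$. Then
$$I_{\Phi(z)}(\beta)\le2\sqrt2\,\beta\sum_l\mathbb Eg_l+\beta^2\sum_l\mathbb Eh_l^2 .$$

*Proof.* Let $Y=\beta\Phi(z)+G$, and let $z_{-l}$ denote all coordinates except $z_l$. Since the coordinates are independent,
$$I_{\Phi(z)}(\beta)=\sum_lI(z_l;Y\mid z_1,\dots,z_{l-1})\le\sum_lI(z_l;Y\mid z_{-l}).\tag{5}$$

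(a) Integrate (5) against $\beta^{-2}d\beta$. Then apply (4) and Lemma 4 on each coordinate line.

(b) On a coordinate line, split the derivative in the proportions $g_l:h_l$. This writes the curve as $\gamma_1+\gamma_2$, with $|\gamma_1'|\le g_l$ and $|\gamma_2'|\le h_l$. We can realise $Y$ as $(Y_1+Y_2)/\sqrt2$, where $Y_i=\sqrt2\beta\gamma_i(z_l)+G_i$ and the $G_i$ are independent.

On this line, $I(z_l;Y)\le I(z_l;Y_1)+I(z_l;Y_2)$. The first term is at most $2\sqrt2\beta\,\mathbb Eg_l$ by (4) and Lemma 4. The second is at most $\beta^2\mathbb Eh_l^2$ by (3) and the Gaussian Poincaré inequality. Insert these bounds in (5). ∎

The identity map has $\mathcal A=\frac\pi2\mathcal V_2$. So the constant $2$ is within a factor $4/\pi$ of the best possible.

### 3.2 Winner-Take-All Routing Attains the Bound

A *winner-take-all head* adds biases to a group of seed coordinates and selects the largest. We arrange such heads in a tree, following the pattern of generic chaining (Talagrand, 2021).

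**Theorem 6 (Matching Construction).** Let $X$ take finitely many values. There is a tree of winner-take-all heads $\Phi$ such that $\Phi(z)$ has the law of $X$ and
$$\mathcal V_2(\Phi)\le C\bigl(\mathcal A(X)+\sqrt{\operatorname{Var}X}\bigr).$$

*Proof.* Let $\sigma^2=\operatorname{Var}X>0$ and $\beta_j=2^j/\sigma$.

*Quantisers.* We use the strong functional representation lemma (Li and El Gamal, 2018). It realises any pair $(X,X')$ with $X'$ a function of $(X,U)$, where $U$ is independent of $X$ and $H(X'\mid U)\le C(I(X;X')+1)$.

Apply it to $X'=\mathbb E[X\mid\beta_jX+G]$, and fix a value of $U$ by Markov's inequality. For each $j\ge1$ this gives a function $X_j$ of $X$ with
$$\mathbb E|X-X_j|^2\le3e_X(\beta_j),\qquad H(X_j)\le C(I_X(\beta_j)+1).$$
Put $X_0=\mathbb EX$, and let $\mathcal P_j$ be the partition of the support generated by $X_0,\dots,X_j$. Since $e_X(\beta_j)\to0$, some $\mathcal P_J$ consists of singletons.

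*The sampler.* Give each non-root node $D$ of this tree its own seed coordinate $z_D$ and a bias $a_D$. Starting at the root, move to the child that maximises $z_D+a_D$. Output the leaf that is reached.

Let $p_D$ be the conditional probability of $D$ given its parent. In each group of siblings, choose the biases to minimise
$$\mathbb E\max_D(z_D+a_D)-\sum_Dp_Da_D .$$
This convex function is coercive modulo constants. At its minimum, $D$ wins with probability $p_D$. So the output has the law of $X$.

*The cost.* Fix a parent in $\mathcal P_j$ and condition on reaching it. Varying $z_D$ produces at most one jump, where $D$ ties with its best sibling $D'$. The expected Gaussian weight of this tie is
$$\pi_{DD'}=\int\varphi(u-a_D)\,\varphi(u-a_{D'})\prod_{D''\ne D,D'}\mathbb P(z_{D''}+a_{D''}<u)\,du ,$$
which is symmetric in $D$ and $D'$. Moreover,
$$\sum_{D'\neq D}\pi_{DD'}=\mathbb E[z_D\mathbf 1_{D\text{ wins}}]\le p_D\sqrt{2\log(1/p_D)}.$$

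The leaves reached from $D$ and $D'$ are independent of this competition. So the mean size of the jump is at most $\rho_D+\rho_{D'}$, where $\rho_D=\mathbb E[\,|X-X_j|\mid D]$. By symmetry and Cauchy–Schwarz, the coordinates at level $j+1$ contribute at most
$$2\sum_{D\in\mathcal P_{j+1}}\mathbb P(D)\,\rho_D\sqrt{2\log(1/p_D)}\le C\sqrt{\mathbb E|X-X_j|^2\,H(X_{j+1})}.$$
This is at most $C\beta_j\mathbb E|X-X_j|^2+CH(X_{j+1})/\beta_j$.

By monotonicity and (4), each of $\sum_{j\ge1}\beta_je_X(\beta_j)$ and $\sum_{j\ge1}I_X(\beta_j)/\beta_j$ is at most $2\mathcal A(X)$. The remaining terms sum to at most $C\sigma$. ∎

Call a set *$\lambda$-spread* if $\|u-v\|_1\ge\lambda\sqrt n\,|u-v|$ for all its points $u,v$. For example, a code in $\{-1,1\}^n$ of relative distance $\lambda^2$ is $\lambda$-spread.

**Corollary 7 (Least Coupling of a Data Set).** Let $X$ take values in a finite $\lambda$-spread subset of $[-1,1]^n$. With the infimum taken over all exact samplers,
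$$\frac\lambda2\,\frac{\mathcal A(X)}{\sqrt n}\;\le\;\inf_\Phi\bar K(\Phi)\;\le\;C\Bigl(1+\frac{\mathcal A(X)}{\sqrt n}\Bigr).$$

*Proof.* Variation is computed from differences of values, so an exact sampler has $\lambda\sqrt n\,\mathcal V_2\le\mathcal V_1\le\sqrt n\,\mathcal V_2$. Apply Theorems 5 and 6. ∎

This corollary concerns exact samplers, which may jump and may use a large seed. From now on we consider Lipschitz samplers that are allowed to err.

## 4. Flat Data: The Square-Root Barrier

We place the data on a subspace that is far from all sparse vectors. Write $P$ for the orthogonal projection onto it, and $Q=I-P$.

**Lemma 8 (Generic Subspaces).** Let $1\le d\le n/2$ and $L=\log(en/d)$. There is a $d$-dimensional subspace $E_d\subset\mathbb R^n$ such that $P_{ii}\le C(d+\log n)/n$ for all $i$, and
$$|Pv|\le C\sqrt{L/n}\,\bigl(\|v\|_1+\sqrt d\,|Qv|\bigr)\qquad\text{for all }v\in\mathbb R^n.\tag{6}$$

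*Proof.* We may assume that $n$ is large. Let $E_d$ be the range of an $n\times d$ standard Gaussian matrix $\Gamma$. With positive probability, all of the following hold:

- the least singular value of $\Gamma$ is at least $\sqrt n/5$;
- every row has norm at most $C\sqrt{d+\log n}$;
- every $d\times d$ submatrix has operator norm at most $C\sqrt{dL}$;
- every $u\in E_d$ satisfies $|u|\le C\|u\|_1/\sqrt n$.

The first three follow from Gaussian tail bounds for singular values (Davidson and Szarek, 2001) and union bounds, using $\binom nd\le e^{dL}$. The fourth is Kashin's theorem, which holds for a random subspace of dimension at most $n/2$ with probability tending to one (Kashin, 1977; Szarek, 1978).

Since $|Pv|\le5|\Gamma^\top v|/\sqrt n$, the bound on $P_{ii}$ follows. Also $|Pv|\le\alpha|v|$ whenever $v$ has at most $d$ non-zero entries, with $\alpha=C\sqrt{dL/n}$.

Sort the entries of a general $v$ by size and cut them into blocks of length $d$. The Euclidean norm of each block after the first is at most $d^{-1/2}$ times the $\ell_1$ norm of its predecessor. Hence $|Pv|\le\alpha(|v|+\|v\|_1/\sqrt d)$.

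If $\alpha\le1/2$, then (6) follows from $|v|\le|Pv|+|Qv|$. If $\alpha>1/2$, then $dL/n\ge c$, and (6) follows from
$$|Pv|\le C\|Pv\|_1/\sqrt n\le C\bigl(\|v\|_1/\sqrt n+|Qv|\bigr).\qquad∎$$

For $X\sim\mu$, the rate–distortion function is
$$R(r):=\inf\{I(X;\hat X):\mathbb E|X-\hat X|^2\le r^2n\}.$$

**Theorem 9 (Lower Bound for Flat Data).** Let $\mu$ be any law on $E_d$ with a finite second moment, and let $\operatorname{err}(\Phi,\mu)\le\varepsilon$. Then for every $r\ge4\varepsilon>0$,
$$K(\Phi)\ge\frac c{\sqrt L}\,\min\Bigl\{r\sqrt{R(r)},\ \frac{r^2}\varepsilon\sqrt{\frac nd}\Bigr\}.$$

*Proof.* Write $K=K(\Phi)$ and $R=R(r)$. We may assume $R>0$, which forces $K>0$, and $K<\infty$.

*Smoothing.* Let $U_t$ be the Ornstein–Uhlenbeck semigroup, and take $t=r^2/(16K^2)$. It multiplies the Hermite component of degree $k$ by $e^{-kt}$. We have $(1-e^{-kt})^2\le kt$ and $ke^{-2kt}\le1/t$. Together with (1) and $\mathbb E|Q\Phi|^2\le\varepsilon^2n$, these give
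$$\mathbb E|\Phi-U_t\Phi|^2\le r^2n/16,\qquad\mathbb E\|Q\nabla U_t\Phi\|_F^2\le\varepsilon^2n/t .$$
Since $\nabla U_t=e^{-t}U_t\nabla$, we also have $\sum_l\|\partial_lU_t\Phi\|_1\le Kn$.

Put $\Psi=PU_t\Phi(z)$. Apply (6) to each vector $\partial_lU_t\Phi$ and use Theorem 5(b). This gives
$$I_\Psi(\beta)\le C\beta K\sqrt{Ln}+C\beta^2Ld\,\varepsilon^2K^2/r^2.\tag{7}$$

*Information required.* Couple $X\sim\mu$ optimally with $\Phi(z)$. Since $PX=X$,
$$\mathbb E|X-\Psi|^2\le(\varepsilon+r/4)^2n\le r^2n/4 .$$
Choose $\beta^2=8R/(r^2n)$, and suppose that $I_\Psi(\beta)<R$. Then (3) gives $e_\Psi(\beta)\le r^2n/4$. The estimate $\mathbb E[\Psi\mid\beta\Psi+G]$ therefore has mean squared distance at most $r^2n$ from $X$, and carries less than $R$ nats about $X$. This contradicts the definition of $R$.

Hence $I_\Psi(\beta)\ge R$, and (7) becomes
$$R\le \frac{CK\sqrt{LR}}{r}+\frac{CR\,Ld\,\varepsilon^2K^2}{nr^4}.$$
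One of the two terms is at least $R/2$, which proves the claim. ∎

**Corollary 10 (Sharp Gap between (EC) and (PC)).**

(a) Let $d=\lfloor n/2\rfloor$ and $\mu=\mathcal N(0,P)$. Every sampler satisfies
$$\bigl(1+K(\Phi)\bigr)\bigl(1+\mathcal W_2(\operatorname{Law}\Phi(z),\mu)\bigr)\ge c\sqrt n .$$

(b) Let $\log n\le d\le\sqrt n$ and $\mu=\mathcal N(0,\frac ndP)$, which has mean pixel variance one. Every sampler with $\operatorname{err}(\Phi,\mu)\le1/8$ has $K(\Phi)\ge c\sqrt{d/\log n}$. There is an exact linear sampler with $K\le C\sqrt d$.

*Proof.* For $\mathcal N(0,\lambda P)$ one has $R(r)=\frac d2\log_+\frac{\lambda d}{r^2n}$, so $R(1/2)\ge cd$ in both cases.

For (a), put $\varepsilon=(1+\mathcal W_2)/\sqrt n$. If $\varepsilon>1/8$ there is nothing to prove. Otherwise apply Theorem 9 with $r=1/2$.

For (b), apply Theorem 9 with $\varepsilon=1/8$ and $r=1/2$. For the linear sampler, take as columns an orthonormal basis of $E_d$ multiplied by $\sqrt{n/d}$. Its $i$-th row sum is at most $\sqrt{nP_{ii}}\le C\sqrt d$. ∎

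A Euclidean $1$-Lipschitz map of $\mathbb R^n$ has $K\le\sqrt n$. Part (a) shows that this loss cannot be avoided in Caffarelli's theorem. The same holds for the non-degenerate law $\mathcal N(0,P+Q/n)$, which is within $\mathcal W_2$ distance $1$ of $\mu$.

## 5. Well-Conditioned Data: Linearisation

Corollary 10(a) gives only a constant lower bound when the error per pixel is constant. It also gives only a constant for targets of bounded condition number. The obstacle is that $K$ controls the rows of the Jacobian but not its columns. A few seed coordinates may influence the whole image, and which ones do so may depend on the seed.

We deal with these coordinates by conditioning on a very noisy copy of the output. Using a Gaussian channel to remove large eigenvalues of a covariance is a known device (Eldan, 2020; El Alaoui and Montanari, 2022). Here we show that, at a suitable SNR, the remaining covariance is close to a matrix with small row sums.

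### 5.1 The Conditional Covariance

For $K\ge2$ and $0<\varepsilon\le1/2$, put
$$B:=\exp\bigl(6\,\varepsilon^{-4}\log^2(K/\varepsilon)\bigr).$$
This number depends on neither $n$ nor $N$.

**Theorem 11 (Sparse Conditional Covariance).** Let $K(\Phi)\le K$ and $\operatorname{Var}\Phi(z)\le4n$. There are $s\in(0,\varepsilon^2]$ and a random $n\times N$ matrix $V$, with row sums at most $K$ and column sums at most $B/K$, such that
$$\bigl\|\mathbb E\operatorname{Cov}(\Phi(z)\mid Y)-\mathbb EVV^\top\bigr\|_*\le C\varepsilon n,\qquad Y:=\sqrt s\,\Phi(z)+G .$$

*Proof.* Let $q=K^2/\varepsilon^2$ and $T=1-1/q$. All time integrals are over $[0,T]$ unless stated otherwise.

*Step 1: revealing the seed.* Realise $z$ as the endpoint $Z_1$ of a Brownian motion independent of $G$. Given $Y$ and the path up to time $t$, the seed has density proportional to
$$\exp\Bigl(-\frac{|z-Z_t|^2}{2(1-t)}-\frac{|Y-\sqrt s\,\Phi(z)|^2}2\Bigr).$$
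Write $\mathbb E_t$ and $\operatorname{Cov}_t$ for its moments, and define
$$m_t=\mathbb E_t\Phi,\qquad S_t=\operatorname{Cov}_t(\Phi),\qquad\Omega_t=\frac{\operatorname{Cov}_t(z)}{1-t},\qquad D_t=\frac{\operatorname{Cov}_t(\Phi,z)}{1-t}.$$

Given $Y$, the process $Z$ is a Föllmer process, and we use its standard properties (Lehec, 2013; Eldan et al., 2020). It solves $dZ_t=u_t\,dt+d\tilde Z_t$, where $\tilde Z$ is a Brownian motion. The drift $u_t=(\mathbb E_tz-Z_t)/(1-t)$ is a martingale, and $\int_0^1\mathbb E|u_t|^2dt=2I(z;Y)$.

Differentiating the martingales $m_t$ and $u_t$ with respect to $Z_t$ gives
$$dm_t=D_t\,d\tilde Z_t,\qquad du_t=\frac{\Omega_t-I}{1-t}\,d\tilde Z_t .$$
The first equation yields
$$\mathbb E\operatorname{Cov}(\Phi\mid Y)=\int\mathbb ED_tD_t^\top dt+\mathbb ES_T.\tag{8}$$
Here $\mathbb E\operatorname{tr}S_T\le\mathbb E\operatorname{Var}(\Phi\mid Z_T)\le\varepsilon^2n$, by (1) and the Poincaré inequality. The second equation, with Fubini's theorem and (3), yields
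$$\int\frac{\mathbb E\|\Omega_t-I\|_F^2}{1-t}\,dt\le2I(z;Y)\le4sn.\tag{9}$$

We can also differentiate $m_t$ in $Z_t$ after translating the variable of integration. With $G=Y-\sqrt s\,\Phi(z)$, this gives
$$D_t=J_t+R_t,\qquad J_t:=\mathbb E_t\nabla\Phi,\qquad R_t:=\sqrt s\,\operatorname{Cov}_t(\Phi,\nabla\Phi^\top G).\tag{10}$$
The row sums of $J_t$ are at most $K$.

*Step 2: choosing the SNR.* Regard
$$F(s):=\int\frac{\mathbb E\operatorname{tr}S_t}{1-t}\,dt$$
as a function of $s>0$. It is non-increasing and takes values in $[0,4n\log q]$. Hence the non-negative function $F(s)-F(q^5s)-sF'(s)$ has integral at most $24n\log^2q$ with respect to $d\log s$.

Average over the interval of $\log s$ that has length $\varepsilon^{-4}\log^2q$ and ends at $\log\varepsilon^2$. We obtain a point of differentiability $s\in[1/B,\varepsilon^2]$ with
$$F(s)-F(q^5s)-sF'(s)\le24\varepsilon^4n.$$
Fix this $s$, and set
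$$\lambda=\frac1{qs},\qquad\theta=\frac1{q^2s},\qquad\rho=\frac1{q^4s}.$$
Let $\Pi_t$ and $\Pi_t'$ be the spectral projections of $S_t$ onto $(\lambda,\infty)$ and $(\rho,\infty)$, respectively. Then $\Pi_t\preceq\Pi'_t$.

Raising the SNR from $s$ to $s+h$ is equivalent to adding an independent observation at SNR $h$. Given the current information, the best affine estimate from the new observation has error $\operatorname{tr}S_t(I+hS_t)^{-1}$. Therefore
$$F(s)-F(s+h)\ge\int\frac{\mathbb E\operatorname{tr}\bigl(hS_t^2(I+hS_t)^{-1}\bigr)}{1-t}\,dt .$$
Use this once with $h=1/\rho$, noting that $s+1/\rho\le q^5s$. Use it again after dividing by $h$ and letting $h\downarrow0$. The results are
$$\int\frac{\mathbb E\operatorname{tr}(\Pi_t'S_t)}{1-t}\,dt\le48\varepsilon^4n,\qquad\int\frac{\mathbb E\|S_t\|_F^2}{1-t}\,dt\le\frac{24\varepsilon^4n}s.\tag{11}$$

*Step 3: discarding heavy columns.* We drop the index $t$. Call a column of $J$ *heavy* if its $\ell_1$ norm exceeds $\theta$, and let $\Lambda$ be the coordinate projection onto the heavy indices. There are at most $Kn/\theta$ of them.

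Put $V_t=J(I-\Lambda)$. Its row sums are at most $K$ and its column sums at most $\theta\le B/K$. Schur's test gives $\|V_t\|_{\rm op}^2\le K\theta$. By (10),
$$D-V_t=\underbrace{\Pi'D\Lambda+\Pi D(I-\Lambda)}_{\rm(i)}+\underbrace{(I-\Pi')D\Lambda}_{\rm(ii)}+\underbrace{(I-\Pi)R(I-\Lambda)}_{\rm(iii)}-\underbrace{\Pi V_t}_{\rm(iv)}.$$
We show that $\int\mathbb E\|\cdot\|_F^2\,dt\le C\varepsilon^2n$ for each term.

(i) Both summands have Frobenius norm at most $\|\Pi'D\|_F$. Every cross-covariance factors as $\operatorname{Cov}(a,b)=\operatorname{Cov}(a)^{1/2}O\operatorname{Cov}(b)^{1/2}$ with $\|O\|_{\rm op}\le1$. Taking $a=\Pi'\Phi$ and $b=z$ gives
$$(1-t)\|\Pi'D\|_F^2=\operatorname{tr}(O^\top\Pi'SO\,\Omega)\le\operatorname{tr}(\Pi'S)+\|S\|_F\|\Omega-I\|_F .$$
By (9), (11) and Cauchy–Schwarz,
$$\int\mathbb E\|\Pi'D\|_F^2\,dt\le48\varepsilon^4n+\sqrt{96}\,\varepsilon^2n .$$

(ii) The covariance of $(I-\Pi')\Phi$ has operator norm at most $\rho$. So column $l$ of $(I-\Pi')D$ has squared norm at most $\rho\,\Omega_{ll}/(1-t)$. The sum of $\Omega_{ll}$ over the heavy indices is at most $2Kn/\theta+\|\Omega-I\|_F^2$. By (9), the contribution is at most
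$$\rho\Bigl(\frac{2Kn\log q}\theta+4sn\Bigr)=\frac{2Kn\log q}{q^2}+\frac{4n}{q^4}\le C\varepsilon^2n .$$

(iii) In the same way, $\|(I-\Pi)R\|_F^2\le\lambda s\,\mathbb E_t|\nabla\Phi^\top G|^2$. Under the joint law, $G$ is independent of $z$. By (1), the expectation is therefore at most $\lambda sK^2n=\varepsilon^2n$.

(iv) The rank of $\Pi$ is at most $\operatorname{tr}S/\lambda$. Hence $\mathbb E\|\Pi V_t\|_F^2\le4nK\theta/\lambda\le4\varepsilon^2n$.

*Step 4: conclusion.* We have shown that $\int\mathbb E\|D_t-V_t\|_F^2\,dt\le C\varepsilon^2n$. By (8), also $\int\mathbb E\|D_t\|_F^2\,dt\le4n$.

Set $V_t=0$ for $t>T$, and let $V$ be $V_t$ at an independent uniform time in $[0,1]$. The theorem follows from (8), Cauchy–Schwarz and
$$\|DD^\top-VV^\top\|_*\le\|D-V\|_F\,(\|D\|_F+\|V\|_F).\qquad∎$$

### 5.2 From Nonlinear to Linear Samplers

**Theorem 12 (Linearisation).** Let $X\sim\mu$ have covariance $\Sigma$ and satisfy $\mathbb Ee^{\langle a,X\rangle}\le e^{|a|^2/2}$ for all $a$. Suppose that some sampler has $K(\Phi)\le K$ and $\operatorname{err}(\Phi,\mu)\le\varepsilon$.

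(a) There is a matrix $A\succeq0$ with row sums at most $B$ and $\|\Sigma-A\|_*\le C\varepsilon n$.

(b) If $\mu$ is Gaussian, there is a linear sampler $\Phi'$ with $K(\Phi')\le B$ and $\operatorname{err}(\Phi',\mu)\le C\sqrt\varepsilon$.

*Proof.* (a) The hypothesis implies $\mathbb EX=0$ and $\Sigma\preceq I$. Couple $X$ optimally with $\Phi(z)$. Then $\mathbb E|\Phi|^2\le4n$ and $\|\mathbb E\Phi\Phi^\top-\Sigma\|_*\le3\varepsilon n$. Take $Y$ and $V$ from Theorem 11, with $G$ independent of $(X,z)$.

The variational formula for relative entropy, followed by (3), gives
$$\mathbb E\bigl|\mathbb E[X\mid Y]\bigr|^2\le2I(X;Y)\le4sn\le4\varepsilon^2n .$$
Hence $m_0=\mathbb E[\Phi\mid Y]$ satisfies $\mathbb E|m_0|^2\le9\varepsilon^2n$. Now
$$\mathbb E\Phi\Phi^\top=\mathbb E\operatorname{Cov}(\Phi\mid Y)+\mathbb Em_0m_0^\top,$$
so $A=\mathbb EVV^\top$ is within $C\varepsilon n$ of $\Sigma$ in trace norm. Its row sums are at most $K\cdot B/K=B$.

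(b) Take $k=\lceil B/\varepsilon^2\rceil$ independent copies $V_j$ of $V$, and put $A_k=\frac1k\sum_jV_jV_j^\top$. Since $\|VV^\top\|_{\rm op}\le B$,
$$\mathbb E\|A_k-A\|_F^2\le B\operatorname{tr}A/k\le C\varepsilon^2n .$$
As $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$, some realisation has $\|A_k-\Sigma\|_*\le C\varepsilon n$.

The linear map $\Phi'=k^{-1/2}[V_1\ \cdots\ V_k]$ generates $\mathcal N(0,A_k)$, and $K(\Phi')\le K\sqrt k\le B$. By the inequality of Powers and Størmer (1970), its squared Wasserstein error is at most
$$\|A_k^{1/2}-\Sigma^{1/2}\|_F^2\le\|A_k-\Sigma\|_*\le C\varepsilon n.\qquad∎$$

Let $n\ge2$ be a power of two and let $H_n$ be the normalised Walsh–Hadamard matrix. It is symmetric and orthogonal, has trace zero, and has entries $\pm n^{-1/2}$. The matrix
$$\Sigma_n:=\tfrac13(2I+H_n)$$
has eigenvalues $1$ and $1/3$.

**Corollary 13 (An Explicit Well-Conditioned Example).** There are $\varepsilon_0,c>0$ such that, for all large $n$, every sampler with $\operatorname{err}(\Phi,\mathcal N(0,\Sigma_n))\le\varepsilon_0$ has
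$$K(\Phi)\ge\exp\bigl(c\sqrt{\log n}\bigr).$$
The same bound holds for every sampler with total variation error at most $c$.

*Proof.* Apply Theorem 12(a) with $K=\max\{2,K(\Phi)\}$. Then
$$\frac n3=\operatorname{tr}(H_n\Sigma_n)\le\operatorname{tr}(H_nA)+C\varepsilon_0n\le B\sqrt n+C\varepsilon_0n .$$
For small $\varepsilon_0$ this gives $B\ge\sqrt n/6$, and the first claim follows.

For total variation, clip every output pixel to $[-b,b]$. This does not increase $K$. If the total variation error is $\delta$, the clipped sampler has error per pixel at most $2b\sqrt\delta+Ce^{-b^2/4}$. Choose $b$ large and then $\delta$ small. ∎

### 5.3 Chains with Symmetric Jacobians

Exact scores and energy-based networks have symmetric Jacobians. For such chains $s^{\rm loc}$ controls the columns as well as the rows, and the full square-root bound survives at constant accuracy.

**Proposition 14 (Symmetric Chains).** Let $\mu=\mathcal N(0,P)$ be as in Corollary 10(a). Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a composition of $C^1$ steps with symmetric Jacobians. If $\operatorname{err}(\Phi,\mu)\le c$, then $s^{\rm loc}\ge c\sqrt{n/n_0}$.

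*Proof.* The matrix $\nabla\Phi^\top$ is the product of the step Jacobians in reverse order. As in (2), the column sums of $\nabla\Phi$ are therefore at most $\sqrt{n_0}\,s^{\rm loc}$.

Apply the square of (6) to each column of $\nabla U_t\Phi=e^{-t}U_t\nabla\Phi$. The identity $\operatorname{Var}f=2\int_0^\infty\mathbb E\|\nabla U_tf\|_F^2\,dt$ then gives
$$\operatorname{Var}(P\Phi)\le Cn_0(s^{\rm loc})^2+C\operatorname{Var}(Q\Phi).$$
If the error per pixel is $\varepsilon\le c$, the left side is at least $(\sqrt d-\varepsilon\sqrt n)^2$, while $\operatorname{Var}(Q\Phi)\le\varepsilon^2n$. ∎

## 6. Practical Implications

**Enforcing (PC) can impose an error floor.** Fix the patch size. By (2), a chain satisfying (PC) at all steps has $K\le\sqrt{n_0}$. For large $n$, Corollary 13 then forces an error per pixel above $\varepsilon_0$ on $\mathcal N(0,\Sigma_n)$, whatever the network, schedule or number of steps. On the same data the exact chain satisfies (EC) throughout, by Proposition 2.

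**Expansion must grow with resolution.** On the data of Corollary 10(a), with fixed patch size and large $n$, every chain with $\mathcal W_2\le1$ satisfies
$$\sum_t\log\bigl(\kappa_t^{\rm diag}+\delta_t^{\rm cross}\bigr)\ge\tfrac12\log(n/n_0)-C .$$
A schedule can move this amount between steps but cannot remove it.

**Hard selection is an efficient primitive.** Dooms argues that attention is well suited to patch contraction. Corollary 7 gives a precise statement in that direction: for exact sampling of spread data sets, trees of winner-take-all heads have the least mean coupling up to constants.

## 7. Conclusion

Euclidean contraction and patch contraction can be a factor of order $\sqrt n$ apart, already for Gaussian data and for every choice of sampler. Allowing a constant error per pixel does not restore a dimension-free bound, or even a polylogarithmic one.

One gap remains. For general networks, bounded condition number and constant error per pixel, we place the worst-case constant between $\exp(c\sqrt{\log n})$ and $\sqrt n$, and we do not know the true order. One factor $\log K$ in the exponent of $B$ comes from the range of SNRs in Step 2, and the other from the integral over time. Removing either would give a polynomial lower bound. Our examples are also deliberately delocalised, and we make no claim that natural images attain these bounds.
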